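# Rationality can cost the whole training set, provably

Claude

*Autonomous unpublished manuscript*

## Abstract

Bansal, Kaplun and Barak bound the generalization gap of a simple classifier fitted on a self-supervised representation. They assume that training is *rational*: seeing a point with a wrong label does not help more than never seeing it. In support of this assumption, they convert any irrational procedure into a more accurate one, which keeps the training set and retrains for every prediction. We show that the cost of this conversion is unavoidable.

On a Gaussian mixture with $n$ samples in $\mathbb R^d$, *every* encoder with vanishing nearest-neighbor contrastive loss has rationality gap tending to $1/2$, unless its architecture has VC dimension $\tilde\Omega(nd)$. VC dimension $O(n)$ suffices to minimize the loss, and $\tilde O(nd)$ suffices to do so rationally. On a second task, with $d$-bit inputs, recovering any constant part of the gap requires reading $(1-o(1))nd$ stored bits *per prediction*. This holds even with $2^{o(d)}$ storage, unlimited computation and unlimited training data.

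## 1 Introduction

A common way to build a classifier is to learn a representation from unlabeled inputs, freeze it, and fit a linear probe to the labels of the same inputs. Bansal, Kaplun and Barak (2020), henceforth BKB, call such procedures *Self-Supervised + Simple* (SSS). They corrupt a small fraction of the training labels and use the outcome to split the generalization gap into three parts.

The *robustness gap* is the training accuracy lost to the corruption. The *memorization gap* is the further loss on the corrupted points. The *rationality gap* is the amount by which accuracy on the corrupted points exceeds test accuracy. BKB prove that a simple probe has a small memorization gap, however large the encoder is. Their generalization bound is conditional on the other two gaps, of which only the rationality gap involves unseen data.

Their main theoretical argument for rationality is the *performance on the table* theorem. Given an irrational procedure, one can insert the test point into the training set with a random label and retrain. This raises test accuracy by the rationality gap. BKB take this as evidence that natural algorithms are nearly rational, while noting that the repaired classifier is impractical.

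The force of the argument depends on whether a practical repair exists. If the gap could always be recovered by a model of comparable size, a well-designed algorithm would have no reason to be irrational. We show that no such repair exists in general.

**Our results.**

1. **Small contrastive models can be forced to be irrational** (Theorem I). On a Gaussian mixture, any SSS algorithm with a low-dimensional least-squares probe satisfies
$$\text{Rationality gap}\ \ge\ \frac12-O(\text{contrastive loss})-\tilde O\Big(\sqrt{\tfrac{\text{VC dimension}}{nd}}\Big)-o(1).$$
We assume nothing about the optimizer, the smoothness of the encoder, or the precision of its weights. The threshold $nd$ is tight up to logarithms.

2. **The underlying bound holds for any latent geometry** (Theorem 3.1). It applies to Gaussian models in which each point is weakly correlated with a few others, whatever the pattern of these correlations.

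3. **The performance on the table theorem is optimal, including the leading constant** (Theorem II). Its classifier reads the $n(d+1)$ bits of the training set at each prediction. We give an SSS algorithm for which any repair must read $(1-o(1))nd$ bits. For an explicit variant, any circuit that recovers part of the gap is as large as the whole training time, up to logarithms.

These tasks are constructed, so the results do not conflict with the small gaps that BKB measure on images.

### 1.1 Related Work

BKB give an irrational encoder that is set to zero outside the training set. That example can be repaired by undoing the modification. Saunshi et al. (2022) show that when augmentations are disjoint, *some* minimizers of a contrastive loss are useless downstream. In our example every minimizer classifies the training set perfectly, and every small model fails on test points. The loss takes input-space neighbors as positive pairs, as in Belkin and Niyogi (2003) and Hadsell et al. (2006). Passing from graph expansion to an accurate probe is a familiar step (HaoChen et al., 2021).

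The closest lower bounds concern memorization. Brown et al. (2021) give tasks on which nearly optimal learners retain $\Omega(nd)$ bits about the sample, including almost all information about a constant fraction of the examples. Feldman, Kornowski and Lyu (2025) treat Gaussian clusters and multiple samples per cluster. Xu (2026) obtains sharp constants for the nearest-record problem. We borrow the regime of barely detectable correlations from this line of work. Those results bound information or stored bits. They do not bound VC dimension, since one real threshold can carry unlimited information, and they do not bound the number of bits read at inference.

The scale $nd$ also appears in robust interpolation (Gao et al., 2019; Bubeck and Sellke, 2021). Theorem 3.1 follows Bubeck and Sellke in combining Gaussian concentration with a union bound. Their theorem concerns Lipschitz functions that fit noisy labels. Ours concerns the ordinary test accuracy of arbitrary classifiers, and the Lipschitz property comes from averaging over the test point.

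Theorem II combines secret sharing (Shamir, 1979), a small-bias code in the style of Alon et al. (1992), and an average-case form of Miltersen's (1993) counting argument for bit probes.

### 1.2 Paper Organization

Section 2 states the results. Section 3 proves Theorem I, and Section 4 interprets it in terms of the three gaps. Section 5 proves Theorem II. Section 6 lists open questions, and Appendix A collects standard estimates.

### Notation

Labels lie in $\{\pm1\}$, and $\mathrm{sign}(0)=1$. For $h\in\mathbb R^n$ we write $\|h\|_n^2=\frac1n\sum_i h_i^2$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$. The letter $C$ denotes absolute constants.

## 2 Formal statement of results

Fix $\eta\in(0,1/2]$. In the *noisy experiment*, each training label is independently replaced by a uniform label with probability $\eta$. We use BKB's four expected accuracies, all measured against the true labels.

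| Quantity | Labels used in training | Evaluated on |
|---|---|---|
| $\mathsf{Test}$ | clean | a fresh point |
| $\mathsf{Train}$ | clean | a training point |
| $\mathsf{Train}(\eta)$ | noisy | a training point |
| $\mathsf{NTrain}(\eta)$ | noisy | a training point, conditioned on its label being wrong |

We call the last three the *training accuracies*. The robustness, memorization and rationality gaps are, respectively, the positive parts of
$$\mathsf{Train}-\mathsf{Train}(\eta),\qquad \mathsf{Train}(\eta)-\mathsf{NTrain}(\eta),\qquad \mathsf{NTrain}(\eta)-\mathsf{Test}.$$
BKB's performance on the table theorem (their Theorem 6.1) applies to any procedure $T$ on i.i.d. data with $\mathsf{Train}(\eta)\ge\mathsf{NTrain}(\eta)$. It gives a procedure $S$ with $\mathsf{Test}_S\ge\mathsf{NTrain}_T(\eta)-o(1)$.

A *task* is a randomly drawn distribution $\mathcal D$, from which the $n$ training examples and the test example are sampled independently. Accuracies are also averaged over $\mathcal D$. A lower bound on $\mathsf{NTrain}(\eta)-\mathsf{Test}$ for a procedure therefore holds for that procedure on some fixed $\mathcal D$.

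An SSS algorithm computes a representation $r:\mathcal X\to\mathbb R^k$ from the training inputs alone. The *least-squares probe* fits an affine function of $r(x)$ to the given labels and outputs its sign. A training procedure has *capacity* $v\ge1$ if all its outputs lie in a fixed class of measurable classifiers of VC dimension at most $v$.

**The prototype task.** Let $M=\lfloor n/(96\ln n)\rfloor$ and $\rho=10\sqrt{(\ln n)/d}$. Draw independent prototypes $u_{y,a},u'_{y,a}\sim\gamma$ for $y\in\{\pm1\}$ and $a\in[M]$. To generate an example, choose $(y,a,b)$ uniformly from $\{\pm1\}\times[M]^2$ and output
$$x=\sqrt\rho\,(u_{y,a}+u'_{y,b})+\sqrt{1-2\rho}\;\xi,\qquad \xi\sim\gamma,$$
with label $y$.

Two distinct training points are *neighbors* if $\langle x_i,x_j\rangle\ge\rho d/2$. Let $\mathcal E$ be the set of neighboring pairs. The *contrastive loss* compares distances between neighbors with distances between arbitrary points:
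$$\mathcal L(r)=\min\left\{1,\ \frac{\operatorname{avg}_{\{i,j\}\in\mathcal E}\|r(x_i)-r(x_j)\|^2}{\operatorname{avg}_{(i,j)\in[n]^2}\|r(x_i)-r(x_j)\|^2}\right\}.$$
We set $\mathcal L(r)=1$ if the ratio is undefined.

**Theorem I (Capacity needed for rationality).** *Let $n\ge C$ and $d\ge C\ln^2n$. The following hold on the prototype task.*

1. *For every SSS algorithm with a $k$-dimensional representation and the least-squares probe, all three training accuracies are at least $1-240\,\mathbb E\mathcal L(r)-66k/n$.*
2. *Every training procedure of capacity $v$, whether SSS or not, has*
$$\mathsf{Test}\le\frac12+C\sqrt{\frac{v\ln^5n}{nd}}+\frac1n.$$
3. *There are polynomial-time SSS algorithms with $k=1$, the least-squares probe and $\mathbb E\mathcal L(r)\le2/n$ of each of the following kinds:*
   - *one of capacity $O(n)$;*
   - *one with a linear encoder, provided $d\ge n$;*
   - *one of capacity $O(nd\ln n)$ with $\mathsf{Test}\ge1-3/n$.*

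Parts 1 and 2 together give
$$\text{Rationality gap}\ \ge\ \frac12-240\,\mathbb E\mathcal L(r)-C\sqrt{\frac{v\ln^5n}{nd}}-\frac{67k}{n}.\tag{1}$$

### 2.1 Cost of inference

A large model can still be fast if it consults only a small part of its memory. Our second theorem rules this out.

**Definition 2.1.** An *$(s,t)$-procedure* consists of a training map, which outputs an $s$-bit string, and a fixed inference rule. Given $x$, the rule adaptively reads at most $t$ bits of the string and outputs a label. Computation is free, and both parts may use shared coins. The training map may be given the distribution $\mathcal D$ itself.

**Theorem II (Cost of recovering the gap).** *Let $n\ge2$, $d$ and $m$ be integers with $2^m\ge2n^3d$ and $B:=(n-1)d-5nm>0$. There are two tasks on $\{0,1\}^d$, each with an SSS algorithm $T$ that uses the least-squares probe on a scalar representation stored in $O(nm)$ bits. In both, the training accuracies of $T$ are at least $1-65/n$, and $\mathsf{Test}_T=1/2$. Moreover:*

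1. *On the first task, $T$ trains in time $nd\cdot\mathrm{poly}(m)$, and every $(B,B)$-procedure has $\mathsf{Test}\le\frac12+\frac1n$.*
2. *On the second task, every $(2^m,B)$-procedure has $\mathsf{Test}\le\frac12+\frac1n$.*

If $n\to\infty$ and $\ln n=o(d)$, every admissible $m=o(d)$ gives $B=(1-o(1))nd$. BKB's conversion achieves $s=t=n(d+1)$, so the bounds match.

## 3 Proof of Theorem I

We first bound test accuracy in a more general model. A *latent Gaussian task* is specified by a random variable $z$, a labeling $y(z)$ with $\mathbb E y(z)=0$, and a map $\phi$ into a Euclidean space with $\|\phi(z)\|^2=\alpha\in(0,1/2]$. The task draws a matrix $W$ with $d$ rows and independent standard Gaussian entries. Each example is
$$x=W\phi(z)+\sqrt{1-\alpha}\;\xi,\qquad\xi\sim\gamma,$$
with label $y(z)$. Write $\kappa(z,z')=\langle\phi(z),\phi(z')\rangle$. The task has *degree* at most $K$ if
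$$n\,\mathbb E_{z'}|\kappa(z,z')|\le\alpha K\qquad\text{for every }z.$$
Thus $K$ is a weighted count of the training points correlated with a given point.

**Theorem 3.1 (Test accuracy at bounded capacity).** *Suppose $n\ge2$, $K\ge\ln n$ and $16\alpha^2K\le1$. On a latent Gaussian task of degree at most $K$, every procedure of capacity $v$ has*
$$\mathsf{Test}\le\frac12+C\alpha K\sqrt{\frac{v(\alpha^2Kd+\ln n)}{n}}+\frac1n.$$

The idea is to view the posterior accuracy of a fixed classifier as a function of the training inputs. This function has a very small Lipschitz constant, even if the classifier is discontinuous.

*Proof.* Condition on the procedure's coins and on the training latents $z_1,\dots,z_n$, which determine the labels. The $d\times n$ matrix $X$ of training inputs has independent centered Gaussian rows with covariance
$$\Sigma=[\kappa(z_i,z_j)]_{i,j}+(1-\alpha)I\succeq I/2.$$
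Hence $G=X\Sigma^{-1/2}$ has independent standard Gaussian entries, and the output classifier is a function of $G$.

For a test latent $z$, put $c(z)=(\kappa(z,z_i))_{i\le n}$ and $w(z)=\Sigma^{-1/2}c(z)$. Each coordinate of the test input has variance $1$ and covariance $w(z)$ with the corresponding row of $G$. Given $G$ and $z$, the test input therefore has law
$$P_{G,z}=N\big(Gw(z),\,(1-\|w(z)\|^2)I_d\big).$$

*Typical test points.* Call $z$ *typical* if $\|c(z)\|_1\le4\alpha K$. Let $\beta$ be the conditional probability that $z$ is not typical. Before conditioning, for fixed $z$, the variables $|\kappa(z,z_i)|/\alpha$ are independent, lie in $[0,1]$, and have total mean at most $K$. The exponential Markov inequality gives
$$\mathbb E\beta\le e^{(e-1)K-4K}\le n^{-2}.$$

For typical $z$,
$$\|w(z)\|^2\le2\alpha\|c(z)\|_1\le\tau:=8\alpha^2K\le\tfrac12.\tag{2}$$
The symmetric matrix $\mathbb E_z[\mathbf 1_{\rm typ}\,cc^\top]$ has absolute row sums at most $(\alpha K/n)\cdot4\alpha K$. Consequently
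$$\big\|\mathbb E_z[\mathbf 1_{\rm typ}\,ww^\top]\big\|_{\rm op}\le8\alpha^2K^2/n.\tag{3}$$

For a classifier $f$, define
$$A_f(G)=\mathbb E_z\Big[\mathbf 1_{\rm typ}\;y(z)\int f\,dP_{G,z}\Big].$$
Given $G$, the test accuracy of $f$ is at most $\frac12(1+A_f(G)+\beta)$.

*One classifier.* Averaging $P_{G,z}$ over $G$ gives $\gamma$ for every $z$. Since $\mathbb Ey(z)=0$, it follows that $\mathbb E_GA_f(G)\le\beta$.

The map $\mu\mapsto\mathbb Ef(\mu+\sigma\xi)$ has gradient $\mathbb E[f(\mu+\sigma\xi)\xi]/\sigma$, whose norm is at most $1/\sigma$. By (2), Cauchy–Schwarz and (3),
$$|A_f(G)-A_f(G')|\le\sqrt2\,\mathbb E_z\big[\mathbf 1_{\rm typ}\|(G-G')w(z)\|\big]\le\frac{4\alpha K}{\sqrt n}\|G-G'\|_F.$$
Fact A.1 now gives, for every finite class $\mathcal F_0$,
$$\mathbb E_G\max_{f\in\mathcal F_0}A_f(G)\le\beta+\frac{4\alpha K}{\sqrt n}\sqrt{2\ln|\mathcal F_0|}.\tag{4}$$

*The whole class.* Let $\mathcal F$ be the procedure's class, and set $\delta=e^{-2\tau d}/(4n^2)$. By Fact A.2 there is a class $\mathcal F_0$ with
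$$\ln|\mathcal F_0|\le Cv(\tau d+\ln n)$$
such that every $f\in\mathcal F$ has some $f_0\in\mathcal F_0$ with $\gamma(f\ne f_0)\le\delta$. Cauchy–Schwarz gives
$$|A_f(G)-A_{f_0}(G)|\le2\sqrt\delta\;\mathbb E_z\Big[\mathbf 1_{\rm typ}\Big\|\frac{dP_{G,z}}{d\gamma}\Big\|_{L^2(\gamma)}\Big].$$
The right side does not depend on $f$. By Lemma A.5 and (2), its expectation over $G$ is at most
$$2\sqrt\delta\,(1-\tau)^{-d/2}\le2\sqrt\delta\,e^{\tau d}=1/n.$$
Combining this with (4) and removing the conditioning, we obtain
$$2\,\mathsf{Test}-1\le\frac2{n^2}+\frac1n+C\alpha K\sqrt{\frac{v(\tau d+\ln n)}n}.\qquad\square$$

We turn to the training accuracies. The next lemma is also used in Section 5.

**Lemma 3.2 (Least-squares probes).** *Fix a training set with label vector $\mathbf y$ and a representation $r$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of $\mathbf 1$ and the $k$ coordinate vectors of $r$ on the training set. Then all three training accuracies are at least*
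$$1-2\|\mathbf y-\Pi\mathbf y\|_n^2-32(k+1)/n.$$
*Also, $\mathsf{Train}(\eta)\ge\mathsf{NTrain}(\eta)$.*

*Proof.* Write the noisy labels as $(1-\eta)\mathbf y+\zeta$. The $\zeta_j$ are independent and centered, with variance at most $1$ and $|\zeta_j|\le2$. The fitted value at $i$ differs from $(1-\eta)y_i$ by
$$(1-\eta)(\Pi\mathbf y-\mathbf y)_i+(\Pi\zeta)_i.$$
A mistake requires this difference to have magnitude at least $1-\eta\ge1/2$. Therefore
$$\mathbf 1[\text{mistake at }i]\le2(\Pi\mathbf y-\mathbf y)_i^2+8(\Pi\zeta)_i^2.$$
Conditionally on any value of $\zeta_i$, we have $\mathbb E(\Pi\zeta)_i^2\le4\sum_j\Pi_{ij}^2=4\Pi_{ii}$. Averaging over $i$ and using $\operatorname{tr}\Pi\le k+1$ proves the bound for both noisy accuracies. The clean case is $\eta=0$.

Finally, $\Pi_{ii}\ge0$, so flipping label $i$ can only move the fitted value at $i$ in the wrong direction. $\square$

The last assertion shows that all our SSS algorithms satisfy the hypothesis of the performance on the table theorem.

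**Lemma 3.3 (The neighbor graph).** *On the prototype task, put $K=n/(2M)$. With probability at least $1-2/n$, all of the following hold.*

- *(a) Two training points are neighbors exactly when they share a prototype.*
- *(b) Each prototype is used by between $K/2$ and $3K/2$ training points.*
- *(c) For every $h\in\mathbb R^n$ there is $\bar h\in\operatorname{span}(\mathbf 1,\mathbf y)$ with*
$$\|h-\bar h\|_n^2\le60\operatorname*{avg}_{\{i,j\}\in\mathcal E}(h_i-h_j)^2.$$

*Proof.* Given the latents, two inputs have coordinatewise correlation $0$, $\rho$ or $2\rho$, according to the number of prototypes they share. By Lemma A.4, a pair violates (a) with probability at most $2e^{-\rho^2d/32}\le2n^{-3}$. So (a) fails with probability at most $1/n$.

Call a function of $z=(y,a,b)$ *additive* if it has the form $\psi_1(y,a)+\psi_2(y,b)$. These functions form a space of dimension $D\le4M$. Let $\Psi(z)\in\mathbb R^D$ list the values of a basis that is orthonormal under the uniform distribution.

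The space is invariant under swapping the classes and permuting either index. These symmetries act transitively on $z$, so $\|\Psi(z)\|^2$ is constant and equals its mean $D$. By Fact A.3, except with probability $8Me^{-n/(48M)}\le1/n$,
$$\tfrac12\mathbb E\psi^2\le\|\psi\|_n^2\le\tfrac32\mathbb E\psi^2\qquad\text{for all additive }\psi.\tag{5}$$
Here $\|\psi\|_n$ is evaluated on the training latents. Applying (5) to indicators of prototypes gives (b).

For (c), let $h_1(y,a)$ be the mean of $h$ over the points using $u_{y,a}$, and define $h_2(y,b)$ likewise for $u'_{y,b}$. Put $\delta=\max_{j=1,2}\|h-h_j\|_n$.

By (a), the points using one prototype form a clique. In a clique of size $g$, the sum of $(h_i-h_j)^2$ over pairs is $g$ times the sum of squared deviations from the mean. Thus (b) gives
$$\sum_{\{i,j\}\in\mathcal E}(h_i-h_j)^2\ge Kn\delta^2/2,\qquad|\mathcal E|\le3Kn/2.$$
Hence $\delta^2\le3\operatorname{avg}_{\mathcal E}(h_i-h_j)^2$.

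Set $\bar h(y)=\mathbb E[h_1\mid y]$. Since $a$ and $b$ are independent given $y$, we have $\mathbb E(h_1-\bar h)^2\le\mathbb E(h_1-h_2)^2$. Two applications of (5) yield
$$\|h_1-\bar h\|_n^2\le3\|h_1-h_2\|_n^2\le12\delta^2.$$
Therefore $\|h-\bar h\|_n^2\le(1+\sqrt{12})^2\delta^2\le20\delta^2$, which proves (c). $\square$

*Proof of Theorem I.* Call the sample *good* if the conclusions of Lemma 3.3 hold.

*Part 1.* We claim that $\|\mathbf y-\Pi\mathbf y\|_n^2\le120\mathcal L(r)$ on a good sample. This is trivial if $\mathcal L(r)=1$. Otherwise, the numerator and denominator of the loss are sums over coordinates, so some nonconstant coordinate $h$ has ratio at most $\mathcal L(r)$.

Center and scale $h$ so that $\|h\|_n=1$. Its denominator is then $2$, and Lemma 3.3(c) gives
$$\operatorname{dist}_n\big(h,\operatorname{span}(\mathbf 1,\mathbf y)\big)^2\le120\mathcal L(r).$$
This distance is the sine of the angle between $h$ and the centered label vector $\mathbf y^0$. The distance from $\mathbf y$ to $\operatorname{span}(\mathbf 1,h)$ is the same sine times $\|\mathbf y^0\|_n\le1$, which proves the claim. By Lemma 3.2, each training error is at most
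$$240\,\mathbb E\mathcal L(r)+\frac{32(k+1)+2}n\le240\,\mathbb E\mathcal L(r)+\frac{66k}n.$$

*Part 2.* The prototype task is latent Gaussian with $\alpha=2\rho$ and $\mathbb E_{z'}\kappa(z,z')=\rho/M$. Its degree is $K=n/(2M)$, which lies between $48\ln n$ and $96\ln n$. The hypotheses of Theorem 3.1 hold for $d\ge C\ln^2n$. Substitute $\alpha^2K^2=O(\ln^3n/d)$ and $\alpha^2Kd=O(\ln^2n)$.

*Part 3.* Set $\sigma_i=1$ on the connected component of $x_1$ in the neighbor graph, and $\sigma_i=-1$ elsewhere. On a good sample, (a) shows that no edge joins the classes, and (c) shows that each class is connected. Thus $\sigma=\pm\mathbf y$. Any encoder with $r(x_i)=\sigma_i$ on good samples therefore has $\mathbb E\mathcal L(r)\le2/n$.

For the first algorithm, interpolate $\sigma$ by a piecewise linear function of the first input coordinate. The final classifier depends on one real variable and has $O(n)$ sign changes, so the capacity is $O(n)$.

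For the second, the inputs are almost surely linearly independent when $d\ge n$. Take the minimum-norm linear interpolant.

For the third, let $r(x)=\sigma_i$ for the first $i$ with $\langle x,x_i\rangle\ge\rho d/2$, and let $r(x)=1$ if there is none. On a good sample this interpolates $\sigma$, and the clean probe corrects the global sign. Except with probability $2/n^2$, the neighbors of the test point are exactly the training points that share a prototype with it. Such points exist by (b), so $\mathsf{Test}\ge1-3/n$.

This last classifier is a decision list of $n$ halfspaces. By Sauer's lemma, such lists produce at most $2^{n+1}(eJ/(d+1))^{n(d+1)}$ patterns on $J\ge d+1$ points. Their VC dimension is therefore $O(nd\ln n)$. $\square$

## 4 The three gaps

Consider the prototype task with $n\to\infty$, a least-squares probe, $k=o(n)$ and vanishing expected contrastive loss.

**The robustness and memorization gaps.** Both vanish for every architecture, because all three training accuracies tend to $1$. These measurements cannot distinguish the three algorithms of Theorem I(3).

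**The rationality gap.** By (1), this gap tends to $1/2$ whenever $v=o(nd/\ln^5n)$. The case $d\ge n$ includes the minimum-norm linear encoder. A ReLU network with $p$ real weights and depth $\Lambda$ has VC dimension $O(p\Lambda\ln p)$ (Bartlett et al., 2019). So rationality requires $p\Lambda=\tilde\Omega(nd)$, although $O(n)$ weights suffice to minimize the loss. Fine-tuning and distillation on the training set cannot avoid this, since Theorem I(2) covers all training procedures.

**Remark 4.1 (Small accurate classifiers can exist).** Let $d\ge n^2$ and $w=(2M)^{-1/2}\sum_{y,a}y\,u_{y,a}$. The vectors $w$ and $yx$ have coordinatewise correlation $\sqrt{\rho/(2M)}$. By Lemma A.4, the halfspace $\mathrm{sign}\langle w,x\rangle$ has expected error at most $2e^{-\rho d/(16M)}\le1/n$. So a halfspace solves the task, and $n$ samples suffice to learn it. Even so, a successful learner needs a class whose VC dimension is $\tilde\Omega(n)$ times that of halfspaces.

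**Remark 4.2 (More data).** Suppose a procedure receives $Rn$ labeled examples from the same task, where $1\le R\le d/(C\ln^2n)$. Theorem 3.1 applies with degree $RK$, and the square-root term in Theorem I(2) grows by a factor $O(R)$. Polylogarithmically more data therefore leaves the threshold at $\tilde\Theta(nd)$.

## 5 Recovering the gap requires reading the training set

We now prove Theorem II. Each input contains its own label, masked by a function of a long secret, together with one share of that secret. The $n$ unlabeled training inputs reveal the secret, so all their labels can be unmasked in one computation. Unmasking one more label will require reading almost as many bits as the secret contains.

*Proof of Theorem II.* Let $\mathbb F$ be the field of size $q=2^m$. Put $\ell=\lfloor(d-1)/m\rfloor-3$, which is positive because $B>0$ implies $d>5m$. The secret $\theta$ is uniform in $\mathbb F^{n\ell}$. Its length is $N=n\ell m\ge nd-4nm$ bits, so
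$$B+d\le N-nm.\tag{6}$$
Read $\theta$ as the coefficients of $\ell$ polynomials of degree less than $n$, and let $p_\theta(a)\in\mathbb F^\ell$ list their values at $a$.

Fix a public mask $H:\mathbb F^{n\ell}\times\mathbb F^2\to\{\pm1\}$. The two tasks differ only in $H$. To generate an example, draw $a\in\mathbb F$, $b\in\mathbb F^2$ and $y\in\{\pm1\}$ independently and uniformly. Output
$$x=\big(a,\ p_\theta(a),\ b,\ y'\big),\qquad y'=y\,H(\theta,b),$$
with label $y$. The input has $(\ell+3)m+1\le d$ bits, and we pad it with zeros.

*The algorithm.* If $a_1,\dots,a_n$ are distinct, pre-training recovers $\theta$ by interpolation and computes $y_i=y_i'H(\theta,b_i)$. It stores the table $a_i\mapsto y_i$. The representation $r(x)$ is the table entry at $a$, or $0$ if there is none. If the $a_i$ are not distinct, which has probability at most $n^2/(2q)\le1/n$, it sets $r=0$.

Lemma 3.2 gives training accuracies of at least $1-65/n$. The classifier depends on a test input only through $a$, which is independent of $y$. Hence $\mathsf{Test}_T=1/2$.

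*The accuracy of an arbitrary procedure.* Fix the procedure's coins and the variables $(a_i,b_i,y_i)$, all of which are independent of $\theta$. It then suffices to consider a deterministic map $\theta\mapsto\omega(\theta)\in\{0,1\}^s$ and a deterministic rule $R(\omega;x)$. For a share $h\in\mathbb F^{\ell+1}$, define
$$F_{\omega,h}(b)=\tfrac12\big(R(\omega;h,b,1)-R(\omega;h,b,-1)\big)\in[-1,1].$$
Given $\theta$, the variables $a,b,y'$ are independent and uniform, and $y=y'H(\theta,b)$. Therefore
$$2\,\mathsf{Test}-1=\mathbb E_{\theta,a,b}\big[H(\theta,b)\,F_{\omega(\theta),(a,p_\theta(a))}(b)\big].\tag{7}$$

*Part 1: an explicit mask.* Let $Q_\theta$ be the single polynomial of degree less than $n\ell$ with coefficient vector $\theta$. Fix a nontrivial additive character $\chi:\mathbb F\to\{\pm1\}$, and set
$$H(\theta,(b_1,b_2))=\chi\big(b_2\,Q_\theta(b_1)\big).$$
Interpolation and multipoint evaluation take a quasilinear number of field operations (von zur Gathen and Gerhard, 2013, Chapter 10). So $T$ runs in time $nd\cdot\mathrm{poly}(m)$.

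Write $H_\theta=H(\theta,\cdot)$, and take inner products under uniform $b$. For $\theta\ne\theta'$,
$$\langle H_\theta,H_{\theta'}\rangle=\Pr_{b_1}[Q_\theta(b_1)=Q_{\theta'}(b_1)]\le\frac{n\ell}q\le\frac1{2n^2}.$$
Suppose $J$ secrets satisfy $\langle H_\theta,F\rangle\ge1/n$ for a single function $F$ with values in $[-1,1]$. Summing over these secrets and applying Cauchy–Schwarz gives
$$\frac{J^2}{n^2}\le\Big\|\sum_\theta H_\theta\Big\|^2\le J+\frac{J^2}{2n^2},$$
so $J\le2n^2$.

When $s=B$, there are at most $2^{B+d}$ functions $F_{\omega,h}$. By (6), the fraction of secrets having correlation at least $1/n$ with any of them is at most $2n^22^{-nm}\le1/n$. Thus (7) is at most $2/n$.

*Part 2: a random mask.* Choose the $2^Nq^2$ values of $H$ independently and uniformly, and let $s=q$. There are $2^{q2^N}$ training maps. An inference rule assigns a decision tree of depth $B$ to each of the $2^d$ inputs, and there are at most $(2q)^{2^B}$ such trees. By (6), the number of pairs of a map and a rule is at most
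$$2^{q2^N}(2q)^{2^N}\le\exp(2q\,2^N).$$

For a fixed pair, the right side of (7) is an average of the $2^Nq^2$ independent signs $H(\theta,b)$. Their coefficients lie in $[-1,1]$ and do not depend on $H$. By Hoeffding's inequality, this average exceeds $2/n$ with probability at most $\exp(-2q^22^N/n^2)$.

Since $q>n^2$, a union bound gives a mask for which (7) is at most $2/n$ for all pairs simultaneously. This includes procedures designed with full knowledge of that mask. $\square$

Take the smallest admissible $m$ in part 1, and suppose $\ln n=o(d)$. Training then takes time $nd\cdot\mathrm{polylog}(nd)$. A Boolean circuit with $g$ binary gates has a description of $O(g\log(g+d))$ bits. So a procedure that outputs circuits and recovers a constant part of the gap needs $g=\Omega(nd/\log(nd))$. In the circuit model, one repaired prediction costs as much as all of training, up to logarithmic factors.

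## 6 Conclusions and open questions

A positive rationality gap shows that a more accurate classifier exists. It does not show that one exists at comparable cost, because the improvement may require a model as large as the data, read almost in full at each prediction. A proof of rationality for realistic encoders must therefore use properties of the data that our tasks lack.

The mask in Theorem II(2) is not explicit, and we do not prove a lower bound on reads for the prototype task. Doing so would require a strong data-structure lower bound for a concrete problem. It also remains open to determine the logarithmic factors in Theorem I, and to prove an analogue in which positive pairs come from augmentations.

## A Concentration facts

**Fact A.1** (Boucheron et al., 2013, Theorems 2.5 and 5.5). *If $A_1,\dots,A_J$ are $\lambda$-Lipschitz functions of a standard Gaussian vector, then*
$$\mathbb E\max_jA_j\le\max_j\mathbb EA_j+\lambda\sqrt{2\ln J}.$$

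**Fact A.2** (Haussler, 1995). *For any probability measure and any $\delta\in(0,1)$, a class of VC dimension at most $v$ has a $\delta$-cover in disagreement probability of size at most $e(v+1)(2e/\delta)^v$.*

**Fact A.3** (from Tropp, 2012, Theorem 1.1). *Let $\Psi_1,\dots,\Psi_n\in\mathbb R^D$ be independent, with $\mathbb E\Psi_i\Psi_i^\top=I$ and $\|\Psi_i\|^2\le D$. Except with probability $2De^{-n/(12D)}$, all eigenvalues of $\frac1n\sum_i\Psi_i\Psi_i^\top$ lie in $[1/2,3/2]$.*

**Lemma A.4.** *Let $(X_j,Y_j)_{j\le d}$ be independent, jointly Gaussian pairs with standard marginals and correlation $c$. For $0\le s\le d$,*
$$\Pr\big[|\langle X,Y\rangle-cd|\ge s\big]\le2e^{-s^2/(8d)}.$$

*Proof.* Write $X_jY_j=\frac{1+c}2U_j^2-\frac{1-c}2V_j^2$, with independent standard Gaussians $U_j,V_j$. For $|u|\le1/4$,
$$\mathbb Ee^{u(U_j^2-1)}=e^{-u}(1-2u)^{-1/2}\le e^{2u^2}.$$
Hence $\mathbb Ee^{\lambda(\langle X,Y\rangle-cd)}\le e^{2\lambda^2d}$ for $|\lambda|\le1/4$. Apply Markov's inequality with $\lambda=\pm s/(4d)$. $\square$

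**Lemma A.5.** *Let $0\le c<1$, $g\sim\gamma$ and $P_g=N(cg,(1-c^2)I_d)$. Then*
$$\mathbb E_g\|dP_g/d\gamma\|_{L^2(\gamma)}^2=(1-c^2)^{-d}.$$

*Proof.* Both sides factor over coordinates, so take $d=1$. Completing the square gives
$$\int(dP_g/d\gamma)^2\,d\gamma=(1-c^4)^{-1/2}\exp\Big(\frac{c^2g^2}{1+c^2}\Big).$$
The exponential has expectation $\big((1+c^2)/(1-c^2)\big)^{1/2}$, and the product is $(1-c^2)^{-1}$. $\square$
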